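# Partitioning a family of linear systems into groups with common Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many members of a large family of Hurwitz $n\times n$ matrices must be tested at a time to guarantee that the family splits into boundedly many groups, each with a quadratic common Lyapunov function. If the stiffness ratios of the matrices are bounded, the answer is $\log_2 n$ up to an additive constant. The number of groups is then bounded in terms of $n$ and the stiffness alone, although our bound is not explicit in $n$. Without a restriction on stiffness, the answer is exactly $n(n+1)/2$.

## 1 Introduction

A family of stable linear systems remains stable under arbitrary switching if its members have a quadratic common Lyapunov function; see [12] for background. Liberzon and Tempo [13] showed that when such a function exists, it can be computed by gradient iterations which treat the subsystems one by one. For the case when it does not exist, they proposed to partition the family and compute one Lyapunov function for each group. Switching within a group is then unrestricted, and only transitions between groups need to be slow.

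This proposal is useful only if the number of groups does not grow with the size of the family. Since large families are examined a few matrices at a time, we are led to the following question. Suppose that every $q$ matrices of the family have a quadratic common Lyapunov function. How large must $q$ be for a bounded number of Lyapunov functions to serve the whole family? We have not found this question in the literature.

Convexity gives a first answer. By Helly's theorem, $q=n(n+1)/2$ guarantees that a finite family forms a single group. This fact underlies the planar criterion of [18], and a similar count of decision variables underlies the scenario approach [8]. The theorem of Alon and Kleitman [2], the general tool for meeting many convex sets with boundedly many points, requires the same value of $q$. A different route is offered by the inequalities of [6, 7], which control a set of matrices through products of bounded length. These need products with at least $n$ different factors (see Remark 1).

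We show that the right order is much smaller. Assume that the stiffness ratios of the matrices, which depend only on their individual eigenvalues, are bounded. Then $q=\lfloor\log_2 n\rfloor+2$ is enough, and this value cannot be lowered by more than two. For $n=1000$, subfamilies of size 11 replace those of size 500,500. The small subfamilies need only be stable under arbitrary switching. This is weaker than having a quadratic common Lyapunov function [9], and in general it gives no bound on the complexity of a common Lyapunov function [1]. We also show that without a bound on stiffness, Helly's number cannot be lowered at all.

The closest phenomenon known to us concerns convex lattice sets in dimension $d$. Their Helly number is $2^d$, yet subfamilies of size $d+1$ control how many lattice points are needed to meet them all [3]. Our mechanism is different. If $k$ matrices play symmetric roles and all of them are needed to reach some state, then the dimension is at least $2^k$. We use valued fields to produce such symmetry from an arbitrary family.

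We first prove the upper bound, then give the lower bounds, and finally discuss an extension in which most of the small subfamilies may be unstable.

## 2 Problem formulation and notation

Let $\mathcal A$ be a compact set of real Hurwitz $n\times n$ matrices, where $n\ge2$. A subfamily has a *quadratic common Lyapunov function* if some symmetric $P>0$ satisfies
$$PA+A^TP<0 \tag{1}$$
for all its members $A$. We denote by $\chi(\mathcal A)$ the least number of such subfamilies into which $\mathcal A$ can be partitioned.

A subfamily is *stable under switching* if the products $e^{t_1A_1}\cdots e^{t_\ell A_\ell}$, with $\ell$ arbitrary, $t_i\ge0$ and $A_i$ in the subfamily, form a bounded set. A common solution of (1) implies this property. The *stiffness ratio* of a Hurwitz matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ is
$$\frac{\max_i|\lambda_i|}{\min_i|\operatorname{Re}\lambda_i|}.$$
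None of these notions changes when the matrices are multiplied by individual positive numbers.

For $1\le\kappa\le\infty$, consider the finite families whose stiffness ratios are at most $\kappa$. Let $q^*(n,\kappa)$ be the least $q$ for which $\chi$ is bounded over those families in which every subfamily of at most $q$ matrices has a quadratic common Lyapunov function. No bound is placed on the number of matrices or on their entries. We will prove that
$$\lfloor\log_2(n+2)\rfloor\le q^*(n,\kappa)\le\lfloor\log_2n\rfloor+2\quad(\kappa<\infty),\qquad q^*(n,\infty)=\frac{n(n+1)}2. \tag{2}$$

From now on we fix
$$k:=\lfloor\log_2n\rfloor+1,\qquad q:=k+1,\qquad h:=n(n+1)/2,$$
so that $2^k>n$. Constants $c,c_1,c_2,\dots$ depend only on $n$. We write $\rho$ for the spectral radius.

We will use an inequality of Bochi [6, Theorem B]. It states that there are $c_0$ and $\ell_0$, depending only on $n$, such that every bounded set $\Sigma$ of $n\times n$ matrices satisfies
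$$\lim_{\ell\to\infty}\ \sup_{A_i\in\Sigma}\|A_1\cdots A_\ell\|^{1/\ell}\le c_0\max_{1\le\ell\le\ell_0}\ \sup_{A_i\in\Sigma}\rho(A_1\cdots A_\ell)^{1/\ell}. \tag{3}$$
We set $L:=\max\{2n^2,n\ell_0\}$.

Stability under switching enters only through the following lemma.

**Lemma 1** *If a family of Hurwitz matrices is stable under switching, then there is a norm on $\mathbb R^n$ in which every member satisfies $\|A\|\le3^n\rho(A)$.*

PROOF. Define the norm of $x$ as the supremum of the Euclidean lengths of the vectors $e^{t_1A_1}\cdots e^{t_\ell A_\ell}x$. In this norm $\|e^{tA}\|\le1$ for all $t\ge0$. Scale $A$ so that $\rho(A)=1$ and put $B:=I-A$. Then $B^{-1}=\int_0^\infty e^{-t}e^{tA}dt$ has norm at most 1.

Since $\rho(B)\le2$, the characteristic polynomial $z^n+b_1z^{n-1}+\dots+b_n$ of $B$ has $|b_j|\le\binom nj2^j$. The Cayley–Hamilton theorem gives $B=-\sum_{j=1}^nb_jB^{1-j}$. Hence $\|B\|\le3^n-1$ and $\|A\|\le3^n$. □

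## 3 Symmetric families of matrices

We begin with the source of the logarithm. Let $T$ be a finite set. A *symmetric system* on $T$ consists of a finite-dimensional vector space $M$ over some field, a subspace $V$, and linear maps $C$ and $X_i$, $i\in T$, with the following symmetry. The permutations $\sigma$ of $T$ act on the field by automorphisms and on $M$ by additive bijections, in such a way that
$$\sigma(au)=\sigma(a)\sigma(u),\qquad\sigma V=V,\qquad\sigma C=C\sigma,\qquad\sigma X_i=X_{\sigma(i)}\sigma$$
for all scalars $a$ and vectors $u$.

For $S\subset T$, let $R_S$ be the unital algebra generated by $C$ and the $X_i$ with $i\in S$. The system is *essential* if
$$R_TV\ne\sum_{i\in T}R_{T\setminus\{i\}}V,$$
where an empty sum is zero. The next lemma is related to Nisan's exponential lower bound for noncommutative determinants [14], but it allows products of any length with repeated factors.

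**Lemma 2** *An essential symmetric system on $T$ has $\dim M\ge2^{|T|}$.*

PROOF. We use induction on $|T|$, the case $T=\emptyset$ being clear. Let $W:=\sum_{i\in T}R_{T\setminus\{i\}}V$. Fix $z\in T$ and put $T':=T\setminus\{z\}$. The space $R_{T'}V$, with its subspace $V$, is a symmetric system on $T'$.

We claim that this system is essential. If it is not, then by symmetry the same is true for every choice of $z$, and so
$$W=\sum_{i\ne j}R_{T\setminus\{i,j\}}V.$$
Any index differs from at least one of $i$ and $j$, so every $X_l$ maps the right-hand side into $W$. Since $W$ contains $V$ and is also invariant under $C$, we get $W=R_TV$, a contradiction. The claim and the induction hypothesis give $\dim R_{T'}V\ge2^{|T|-1}$.

Now consider the dual space $M^*$ with the transposed maps, the action $\varphi\mapsto\sigma\circ\varphi\circ\sigma^{-1}$, and the subspace $\Phi$ of functionals vanishing on $W$. This is a symmetric system on $T$; denote its algebras by $R_S^*$. It is essential, because each $R^*_{T\setminus\{i\}}\Phi$ annihilates $V$ while $R_T^*\Phi$ does not. The preceding argument therefore gives $\dim R^*_{T'}\Phi\ge2^{|T|-1}$.

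Finally, $R^*_{T'}\Phi$ annihilates $R_{T'}V$, so their dimensions add up to at most $\dim M$. □

We will need to know which quantities stay bounded along a sequence of families, and valued fields turn this into an algebraic question. A *valued field* is a field with a multiplicative map $|\cdot|$ into $\Gamma\cup\{0\}$, where $\Gamma$ is a totally ordered abelian group, such that $|a|=0$ only for $a=0$ and $|a+b|\le\max\{|a|,|b|\}$. The elements with $|a|\le1$ form a local ring $\mathcal O$ with maximal ideal $\mathfrak m=\{a:|a|<1\}$, and $\mathcal O/\mathfrak m$ is the *residue field*. Finitely generated torsion-free $\mathcal O$-modules are free. All valuations below are nontrivial and take the value 1 on nonzero integers.

**Lemma 3** *Let $r\ge k$, and let the permutations of $\{1,\dots,r\}$ act on a valued field $F$ by automorphisms preserving the valuation. Let $C,X_1,\dots,X_r$ be $n\times n$ matrices over $F$ with $\sigma(C)=C$ and $\sigma(X_i)=X_{\sigma(i)}$ entrywise. Suppose that every product of length at most $2n^2$ formed from $C$ and at most $k$ of the $X_i$ has its trace in $\mathcal O$. Then every product of $C,X_1,\dots,X_r$ has its trace in $\mathcal O$.*

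PROOF. We use Shirshov's theorem [17, Section 4.2]: if all products of length at most $2n$ of finitely many $n\times n$ matrices are integral over $\mathcal O$, then the $\mathcal O$-algebra generated by these matrices is a finitely generated $\mathcal O$-module. It applies to $C$ together with any $k$ of the $X_i$. Indeed, by Newton's identities the characteristic polynomials of the products in question have coefficients in $\mathcal O$.

For $|S|\le k$, let $U(S)$ be the smallest $\mathcal O$-submodule of $F^n$ which contains $\mathcal O^n$ and is invariant under $C$ and the $X_i$ with $i\in S$. It is finitely generated, hence free of rank $n$.

Let $|T|=k$. The space $U(T)/\mathfrak mU(T)$, with the image of $\mathcal O^n$ as its subspace $V$, is a symmetric system on $T$ over the residue field. Its dimension is $n<2^k$, so by Lemma 2 it is not essential. Nakayama's lemma then gives
$$U(T)=\sum_{i\in T}U(T\setminus\{i\}). \tag{4}$$
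Put $W:=\sum_{|S|=k-1}U(S)$. We have $X_iU(S)\subset U(S\cup\{i\})$, so (4) shows that $W$ is invariant under all the $X_i$, as well as under $C$. It is free of rank $n$, and in a basis of $W$ all these matrices have entries in $\mathcal O$. □

To apply Lemma 3, we must manufacture symmetric copies of a given matrix. Let $K\subset E$ be valued fields. Nonzero elements $e_1,\dots,e_d$ of $E$ are *separated* over $K$ if
$$\Big|\sum_ja_je_j\Big|=\max_j|a_je_j|\qquad\text{for all }a_j\in K.$$
We rely on three standard facts.

- **(V1)** Every algebraically closed valued field has an algebraically closed extension which is *maximally complete*, meaning that it has no proper extension with the same value group and residue field [11].
- **(V2)** If $K$ is maximally complete, then every finite-dimensional $K$-subspace of a valued extension has a separated basis [4], [10, Chapter 12].
- **(V3)** Let $K\subset K'$ be algebraically closed valued fields. A first-order statement in the field operations and the relation $|a|\le|b|$, with parameters in $K$, holds in $K$ if and only if it holds in $K'$ [16].

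The next construction is known for real-valued valuations [5, 15]; see also [10, Chapter 12]. We prove it in the form needed here.

**Lemma 4** *Let $K\subset E$ be algebraically closed valued fields, with $K$ maximally complete, and let $r\ge1$. There are a valued extension $F$ of $K$ and $K$-embeddings $\iota_1,\dots,\iota_r:E\to F$ preserving the valuation, with the following properties.*

1. *The permutations of $\{1,\dots,r\}$ act on $F$ by $K$-automorphisms preserving the valuation, and $\sigma\iota_i=\iota_{\sigma(i)}$.*
2. *If $e_1,\dots,e_d$ are separated over $K$ and $\ell\le r$, then so are the $d^\ell$ products $\iota_1(e_{j_1})\cdots\iota_\ell(e_{j_\ell})$.*

PROOF. Let
$$\operatorname{gr}E:=\bigoplus_{\gamma\in\Gamma_E}\{a:|a|\le\gamma\}\big/\{a:|a|<\gamma\},$$
and write $\bar a$ for the class of $a\ne0$ in degree $|a|$. Elements are separated over $K$ exactly when their classes are linearly independent over $\operatorname{gr}K$.

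Since the fields are algebraically closed, their value groups and their groups $\{|a|=1\}$ are divisible. Hence $\Gamma_E=\Gamma_K\times\Delta$ for some subgroup $\Delta$, and the valuation has a multiplicative section $\Gamma_E\to E^\times$ sending $\Gamma_K$ into $K$. This identifies $\operatorname{gr}K$ and $\operatorname{gr}E$ with the group algebras $\tilde K[\Gamma_K]$ and $\tilde E[\Gamma_K\times\Delta]$ over the residue fields.

The $r$-th tensor power $G$ of $\operatorname{gr}E$ over $\operatorname{gr}K$ is thus the group algebra of the torsion-free abelian group $\Gamma_K\times\Delta^r$ over $\tilde E\otimes_{\tilde K}\cdots\otimes_{\tilde K}\tilde E$. As $\tilde K$ is algebraically closed, $G$ is an integral domain. Also, $\operatorname{gr}E$ is free over $\operatorname{gr}K$, so tensor products of linearly independent families are linearly independent in $G$.

In $E\otimes_K\cdots\otimes_KE$, assign the weight $|a_1|\cdots|a_r|$ to $a_1\otimes\cdots\otimes a_r$. If $f$ is written as a sum of such terms of weight at most $\gamma$, let $[f]_\gamma\in G$ be the sum of $\bar a_1\otimes\cdots\otimes\bar a_r$ over the terms of weight exactly $\gamma$. This does not depend on the expression. Indeed, by (V2) we can expand all factors of two given expressions in one separated basis, obtaining
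$$f=\sum_Jb_J\,e_{j_1}\otimes\cdots\otimes e_{j_r},\qquad b_J\in K. \tag{5}$$
Both expressions then give the sum of $\bar b_J\,\bar e_{j_1}\otimes\cdots\otimes\bar e_{j_r}$ over the terms of (5) of weight $\gamma$.

If $f\ne0$ and $\gamma$ is the largest weight in (5), then $[f]_\gamma\ne0$, so no expression of $f$ has all its weights below $\gamma$. Thus there is exactly one $\gamma$ for which $[f]_\gamma$ is defined and nonzero; call it $|f|$. Clearly $|f+g|\le\max\{|f|,|g|\}$. Since $[fg]_{\gamma\gamma'}=[f]_\gamma[g]_{\gamma'}$ and $G$ is a domain, the tensor power of $E$ is a domain and $|fg|=|f||g|$.

Let $F$ be its field of fractions and let $\iota_i$ be the inclusion of the $i$-th factor. Permuting the factors gives the first property, and linear independence in $G$ gives the second. □

## 4 Choice of bases

We now show that after expanding the matrices in one of a few bases, traces of products can be estimated term by term. The following definitions make sense both over $\mathbb C$ with its usual absolute value and over a valued field.

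Let $D$ be the number of monomials of degree at most $L$ in the entries of an $n\times n$ matrix. Matrices $Z_1,\dots,Z_D$ are *admissible* if every product $\Pi$ of length at most $L$ formed from at most $q$ of them satisfies $|\operatorname{tr}\Pi|\le|n|$. In a valued field, $|n|=1$. Their *hull* is the set of matrices $X$ for which there exist scalars $\alpha_i$ with $|\alpha_i|\le1$ and
$$g(X)=\sum_{i=1}^D\alpha_i\,g(Z_i)\qquad\text{for all monomials }g\text{ of degree at most }L. \tag{6}$$

Given a basis $B_1,\dots,B_{n^2}$ of the space of matrices, write $X=\sum_j\xi_j(X)B_j$. For a sequence of indices $J=(j_1,\dots,j_\ell)$, possibly empty, put
$$B_J:=B_{j_1}\cdots B_{j_\ell},\qquad\xi_J:=\xi_{j_1}\cdots\xi_{j_\ell},\qquad\mu_J:=\max_i|\operatorname{tr}(Z_iB_J)|.$$
The basis *fits $X$ with constant $c$* if, for all $j$ and all $J$ of length less than $L$,
$$\mu_J\,|\xi_J(X)|\le c\qquad\text{and}\qquad|\operatorname{tr}(B_jB_J)|\,|\xi_j(X)|\le c\,\mu_J. \tag{7}$$

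**Lemma 5** *Let $Z_1,\dots,Z_D$ be admissible matrices over an algebraically closed valued field $K$. Then there is a finite list of bases such that every matrix in the hull is fitted by one of them with constant 1.*

PROOF. For each $s$, the existence of such a list of length $s$ is a first-order statement about the $Z_i$. By (V1) and (V3), we may assume that $K$ is maximally complete.

Suppose that for each finite set of bases, some matrix in the hull is fitted by none of them. Choose an ultrafilter on the collection of these finite sets such that each given basis belongs to almost all of them. In the corresponding ultrapower $E$ of the valued field $K$, we obtain a matrix $X$ which lies in the hull over $E$ and is fitted by no basis defined over $K$. We derive a contradiction by constructing such a basis.

By (V2), the $K$-span of the entries of $X$ has a separated basis $e_1,\dots,e_d$. Then $X=\sum_{j\le d}e_jB_j$ for some linearly independent matrices $B_j$ over $K$. Complete them to a basis, so that $\xi_j(X)=e_j$ for $j\le d$ and $\xi_j(X)=0$ otherwise. Separatedness and (6) give
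$$|\operatorname{tr}(B_jB_J)|\,|\xi_j(X)|\le|\operatorname{tr}(XB_J)|\le\mu_J,$$
which is the second inequality in (7).

For the first inequality, apply Lemma 4 with $r=L$ and put $X_i:=\iota_i(X)$. The $X_i$ and the $Z_i$ all lie in the hull over $F$. Consider a product of length at most $L$ formed from at most $q$ matrices of this hull. Its trace is a polynomial of degree at most $L$ in each of these matrices. Applying (6) to them one at a time, we write the trace as an $\mathcal O$-linear combination of traces of products of the same length, each formed from at most $q$ of the $Z_i$. By admissibility, it lies in $\mathcal O$.

Since $q=k+1$, Lemma 3 applies with $C$ equal to any one of the $Z_i$. Thus for every $i$ and every $\ell<L$, the element
$$\operatorname{tr}(Z_iX_1\cdots X_\ell)=\sum_{J\in\{1,\dots,d\}^\ell}\operatorname{tr}(Z_iB_J)\,\iota_1(e_{j_1})\cdots\iota_\ell(e_{j_\ell})$$
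lies in $\mathcal O$. By the second property in Lemma 4, so does each term of the sum. This is the first inequality in (7). □

**Lemma 6** *There is an integer $c$, depending only on $n$, with the following property. For any admissible complex matrices $Z_1,\dots,Z_D$, there is a list of at most $c$ bases such that every matrix in the hull is fitted by one of them with constant $c$.*

PROOF. Suppose that for each positive integer $\nu$ there are admissible matrices $Z_i^{(\nu)}$ for which $c=\nu$ fails. Let $K$ be the field of complex sequences modulo a nonprincipal ultrafilter. It is algebraically closed. Give it the valuation whose ring $\mathcal O$ consists of the classes of bounded sequences. Then $|a|\le|b|$ in $K$ means that $|a_\nu|\le\beta|b_\nu|$ for some fixed $\beta$ and almost all $\nu$.

The sequences $Z_i^{(\nu)}$ define admissible matrices over $K$. Lemma 5 provides $s$ bases over $K$, which are represented by $s$ complex bases for almost every $\nu$. For each such $\nu\ge s$, choose $X^{(\nu)}$ in the complex hull which none of these bases fits with constant $\nu$.

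The sequence $X^{(\nu)}$ defines a matrix in the hull over $K$, so one of the $s$ bases fits it. This says that the finitely many inequalities (7) hold with a fixed constant for almost all $\nu$, a contradiction. □

## 5 Bounded partitions for compact families

The inequalities (7) control products in which all factors but one come from the same matrix. The next lemma removes this restriction at the cost of a bounded partition.

**Lemma 7** *Let $f_1,\dots,f_\ell$ be bounded nonnegative functions on a set, and suppose that*
$$f_l(x')\prod_{i\ne l}f_i(x)\le1\qquad\text{for all }x,\ x'\text{ and }l.$$
*Then the set can be partitioned into at most $(\ell^2+1)^\ell$ classes, on each of which $\prod_i\sup f_i\le1$.*

PROOF. Let $M_i:=\sup f_i$. There is nothing to prove unless $\prod_iM_i=e^\theta$ with $\theta>0$, and in that case $\ell\ge2$. Put
$$d_i(x):=\min\{1,\ \theta^{-1}\log(M_i/f_i(x))\},$$
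with $d_i(x)=1$ if $f_i(x)=0$. Taking the supremum over $x'$ in the hypothesis gives $\sum_{i\ne l}d_i(x)\ge1$ for every $l$. Summing over $l$, we get $\sum_id_i(x)\ge\ell/(\ell-1)$.

Round each $d_i(x)$ down to a multiple $r_i$ of $1/\ell^2$, and classify the points by $(r_1,\dots,r_\ell)$. Rounding lowers the sum by at most $1/\ell$, so $\sum_ir_i\ge1$. On the corresponding class we have $f_i\le M_ie^{-\theta r_i}$, and the product of these bounds is at most 1. □

We can now prove the upper bound in (2).

**Theorem 1** *Let $\mathcal A$ be a compact set of real Hurwitz $n\times n$ matrices with stiffness ratios at most $\kappa<\infty$. Suppose that every subfamily of at most $\lfloor\log_2n\rfloor+2$ matrices is stable under switching. Then*
$$\chi(\mathcal A)\le C_n\,\kappa^{2n^3},$$
*where $C_n$ depends only on $n$.*

PROOF. Scale each matrix to have spectral radius $3^{-n}$. The family remains compact, and all eigenvalues now have real part at most $-3^{-n}/\kappa$. By Lemma 1, any $q$ members have operator norm at most 1 in a common norm. All their products therefore have traces of modulus at most $n$.

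Associate with each $A\in\mathcal A$ the vector of its $D$ monomials. Among these vectors, choose a basis of their span with the largest volume. Call the corresponding matrices $Z_i$, repeating one of them if necessary to have $D$ in all. They are admissible, and Cramer's rule shows that their hull contains $\mathcal A$. By Lemma 6, $\mathcal A$ splits into at most $c$ parts, each fitted by a single basis with constant $c$.

Fix one part and a sequence $J=(j_1,\dots,j_\ell)$ with $1\le\ell\le L$. Given a position $l$, let $J':=(j_{l+1},\dots,j_\ell,j_1,\dots,j_{l-1})$, so that $\operatorname{tr}B_J=\operatorname{tr}(B_{j_l}B_{J'})$. For any $A$ and $A'$ in the part, (7) gives
$$|\operatorname{tr}B_J|\,|\xi_{j_l}(A')|\prod_{i\ne l}|\xi_{j_i}(A)|\le c\,\mu_{J'}|\xi_{J'}(A)|\le c^2.$$
Hence Lemma 7 applies to the functions $f_i:=(|\operatorname{tr}B_J|/c^2)^{1/\ell}|\xi_{j_i}|$.

Take the common refinement of the resulting partitions over all $J$. This divides $\mathcal A$ into at most $c_1$ classes. Whenever $A_1,\dots,A_\ell$ lie in one class and $\ell\le L$, we have
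$$|\operatorname{tr}(A_1\cdots A_\ell)|\le\sum_J|\operatorname{tr}B_J|\prod_{i=1}^\ell|\xi_{j_i}(A_i)|\le n^{2L}c^2. \tag{8}$$

Fix one class. For a product of length at most $\ell_0$, the estimate (8) bounds the traces of its first $n$ powers. It therefore bounds the coefficients of its characteristic polynomial, and hence its spectral radius. The left-hand side of (3) for this class is thus less than some $c_2$. The formula
$$\sup\big\{c_2^{-\ell}\|A_1\cdots A_\ell x\|:\ \ell\ge0,\ A_i\text{ in the class}\big\}$$
defines a norm of $x$ in which all members of the class have operator norm at most $c_2$. By John's theorem, this norm is within a factor $\sqrt n$ of a Euclidean one. After one change of coordinates, the whole class satisfies $\|A\|\le c_2\sqrt n$ in the spectral norm.

In these coordinates, the Schur form of a member $A$ gives
$$\|e^{tA}\|\le c_3(1+t)^{n-1}e^{-3^{-n}t/\kappa}.$$
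The solution $P=\int_0^\infty e^{tA^T}e^{tA}dt$ of $PA+A^TP=-I$ therefore has $\|P\|\le c_4\kappa^{2n-1}$. It satisfies (1) for every matrix at distance less than $(2c_4\kappa^{2n-1})^{-1}$ from $A$. The class can be divided into at most $(c_5\kappa^{2n-1})^{n^2}$ sets of diameter smaller than this, and each of them has a quadratic common Lyapunov function. □

## 6 Lower bounds

We first show that a logarithmic number of matrices is necessary, even for stiffness ratio 1.

**Theorem 2** *Let $m\ge2$, $n\ge2^m-2$ and $N\ge m$. There are $N$ real $n\times n$ matrices, with all eigenvalues equal to $-1$, such that any $m-1$ of them have a quadratic common Lyapunov function and no $m$ of them are stable under switching. For this family, $\chi\ge N/(m-1)$.*

PROOF. It suffices to treat $n=2^m-2$, since a diagonal block $-I$ can be appended. Take the sum of exterior powers $\bigoplus_{j=1}^{m-1}\Lambda^j\mathbb R^m$ as the state space, and identify $\Lambda^m\mathbb R^m$ with $\mathbb R$. Let $y_i:=(1,i,\dots,i^{m-1})$ for $i=1,\dots,N$, and define
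$$Y_i\,\omega:=\begin{cases}y_i\wedge\omega&\text{if }\deg\omega<m-1,\\(y_i\wedge\omega)\,y_i&\text{if }\deg\omega=m-1.\end{cases}$$
Put $A_i:=-I+tY_i$, where $t:=3^n+2$.

Fix $m-1$ indices, whose vectors $y_i$ span a hyperplane $H$. Apply the corresponding maps $Y_i$ successively to a homogeneous element. Within $m-1$ steps the second case occurs and produces a vector of $H$. After $m-2$ further steps we have an element of $\Lambda^{m-1}H$, which the next step annihilates. Thus all products of length $2m-2$ vanish. In particular, all eigenvalues of each $A_i$ equal $-1$.

Let $P:=\sum_w(2t)^{2|w|}Y_w^TY_w$, where $w$ runs over all words in these indices, including the empty word, and $Y_w$ is the corresponding product. This sum is finite, $P\ge I$, and $(2t)^2Y_i^TPY_i\le P$. Hence $tY_i$ has norm at most $1/2$ in the norm defined by $P$, and (1) holds for the chosen $A_i$.

Now take $m$ distinct indices $i_1,\dots,i_m$. The determinant $\delta$ of their vectors is a nonzero integer. The product $Y_{i_m}\cdots Y_{i_2}$ sends $y_{i_1}$ to $\pm\delta y_{i_m}$, and $Y_{i_1}\cdots Y_{i_{m-1}}$ sends $y_{i_m}$ to $\pm\delta y_{i_1}$. Their composition has an eigenvalue of modulus $\delta^2\ge1$. If the corresponding $A_i$ were stable under switching, Lemma 1 would give a norm with $\|Y_i\|\le(3^n+1)/t<1$ for all $m$ indices, which is impossible. □

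Taking $m=\lfloor\log_2(n+2)\rfloor$ gives the lower bound in (2).

**Remark 1** One cannot ask for a single group in Theorem 1. Let $A_i:=-I+tE_{i,i+1}$ for $i=1,\dots,n$, where $E_{i,j}$ are the matrix units and indices are taken modulo $n$. Any $n-1$ of these matrices are triangular in a common basis, so they have a quadratic common Lyapunov function [12], and all their products have spectral radius 1. For $t>n$, the sum of all $n$ matrices is not Hurwitz, so (1) has no common solution.

Next we show that the bound on stiffness is essential.

**Theorem 3** *For every $N\ge h=n(n+1)/2$, there are $N$ real Hurwitz $n\times n$ matrices such that any $h-1$ of them have a quadratic common Lyapunov function and no $h$ of them do.*

PROOF. Choose $O_i\in SO(n)$, with first and last columns $u_i$ and $v_i$, and real numbers $a_i$. Consider the functionals
$$g_i(X,t):=u_i^TXv_i+a_it$$
on the $h$-dimensional space of pairs with $X$ symmetric and traceless and $t$ real.

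A symmetric $X$ with $u^TXv=0$ for all orthonormal pairs $u,v$ is a multiple of $I$. Hence the functionals $u^TXv$ span the dual of the space of traceless symmetric matrices. Since $SO(n)\times\mathbb R$ is a connected analytic manifold, a generic choice makes any $h$ of the $g_i$ linearly independent, and also any $h-1$ of the $g_i(\cdot,0)$. Fix such a choice.

For small $\varepsilon>0$, let $S_i$ be $O_i$ with its last column replaced by $v_i+\varepsilon a_iu_i$, and put
$$A_i:=-S_i\operatorname{diag}(\lambda_1,\dots,\lambda_n)S_i^{-1},$$
where $\lambda_1=\varepsilon^3$, $\lambda_n=1$, and the remaining $\lambda_j$ equal $\varepsilon^{3/2}$. Inequality (1) holds for $A_i$ exactly when the matrix with entries
$$(S_i^TPS_i)_{jl}\,\frac{\lambda_j+\lambda_l}{2\sqrt{\lambda_j\lambda_l}} \tag{9}$$
is positive definite. Writing $P=tI+\varepsilon X$ with $X$ traceless, we have
$$(S_i^TPS_i)_{1n}=\varepsilon\big(g_i(X,t)+\varepsilon a_iu_i^TXu_i\big). \tag{10}$$

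Given $h-1$ indices, set $t=1$ and choose $X=O(1)$ so that (10) vanishes for each of them. Then $S_i^TPS_i=I+O(\varepsilon)$. Outside the positions $(1,n)$ and $(n,1)$, the fractions in (9) are $O(\varepsilon^{-3/4})$. So the matrix (9) is $I+O(\varepsilon^{1/4})$, which is positive definite.

Given $h$ indices, suppose that $P$ is a common solution with $\|P\|=1$. The principal minor of (9) on the indices $1$ and $n$ shows that (10) is $O(\varepsilon^{3/2})$ for each of them. Linear independence gives $(X,t)=O(\varepsilon^{1/2})$, which contradicts $\|P\|=1$ for small $\varepsilon$. There are finitely many sets of indices, so one $\varepsilon$ serves them all. □

For each $A$, the solutions of (1) with $\operatorname{tr}P=1$ form a convex subset of an affine space of dimension $h-1$. Helly's theorem gives $q^*(n,\infty)\le h$, so Theorem 3 completes the proof of (2).

## 7 Extension: families in which some tests fail

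The hypothesis of Theorem 1 is not necessary for a small partition, since matrices from different groups may well be incompatible. A weaker condition is necessary: among any $(q-1)\chi(\mathcal A)+1$ matrices, some $q$ lie in one group and hence are stable under switching. For bounded stiffness, a condition of this form is also sufficient.

**Theorem 4** *Let $q=\lfloor\log_2n\rfloor+2$ and $p\ge q$. Let $\mathcal A$ be a finite family of real Hurwitz $n\times n$ matrices with stiffness ratios at most $\kappa<\infty$. If among any $p$ members some $q$ are stable under switching, then $\chi(\mathcal A)$ is bounded in terms of $n$, $\kappa$ and $p$.*

PROOF. Let $b$ be the bound of Theorem 1, rounded up. By Ramsey's theorem there is a number $p'\ge h$, depending only on $n$, $\kappa$ and $p$, with the following property. Any $p'$ matrices contain either $p$ matrices with no stable subfamily of size $q$, or $hb+q$ matrices all of whose subfamilies of size $q$ are stable. The first case is excluded by hypothesis. In the second case, Theorem 1 gives a group with at least $h$ members.

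Thus among any $p'$ of the nonempty convex sets
$$\{P:\ \operatorname{tr}P=1,\ PA+A^TP<0\},\qquad A\in\mathcal A,$$
some $h$ have a common point. The Alon–Kleitman theorem [2] states that a finite family of nonempty convex sets in $\mathbb R^{h-1}$ with this property can be met by a number of points depending only on $p'$ and $h$. These points define the required Lyapunov functions. □

## 8 Concluding remarks

For matrices of bounded stiffness, subfamilies of size $\log_2n+O(1)$ decide whether a finite family splits into boundedly many groups with quadratic common Lyapunov functions. By Theorem 4, the only obstruction is a large subfamily in which every $\lfloor\log_2n\rfloor+2$ matrices fail to be stable under switching. Once a partition of a finite family is known, the gradient algorithms of [13] find the Lyapunov function of each group in finitely many steps.

Our upper bounds are existence results. The constant $C_n$ comes from a compactness argument, and we give neither an estimate for it nor an efficient procedure for finding the groups. We also do not bound the dwell time needed between groups. Besides these questions, it remains to determine the exact value of $q^*(n,\kappa)$ among the at most three values allowed by (2).
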